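# Minimax and adaptive thresholding rates for differential association structures in two independent contingency tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an approximately sparse difference between the association structures of two independent $I\times J$ contingency tables. For links with bounded derivative, Ghoreishi and Wu bounded the $L_1$ and $L_2$ risks of thresholding at a level that involves the unknown cell probabilities. We obtain bounds that are free of $I$ and $J$, with a level computed from the data. Matching lower bounds give the minimax rates and the exact logarithmic cost of not knowing the sparsity. We then treat the logarithmic link, whose derivative is unbounded. For orthogonal polynomial scores we determine the minimax rates whenever every expected cell count is at least one, and we attain them without knowledge of the sparsity.

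**Mathematics Subject Classification (2020).** 62H17, 62C20, 62J07

**Keywords.** Intrinsic association parameters, thresholding, minimax rate, adaptation, odds ratios, sparsity

## 1. Introduction

The association in an ordinal contingency table can be decomposed into components by means of row and column scores [8, 11]. When two populations are compared, one often expects only a few components to differ, even if neither table has a simple structure.

Ghoreishi and Wu [7], following work on differential correlation matrices [3], proposed to threshold the estimated differences. Suppose that the link has bounded derivative, that the differences satisfy $\sum|d_{kk'}|^q\le T$ with $0\le q<1$, and that $n$ is the smaller sample size. Their main result, [7, Theorem 3.2], bounds the total $L_1$ and $L_2$ risks by constant multiples of

$$
T(I+J)^{1-q}\Big(\frac{\log (IJ)}{n}\Big)^{\frac{1-q}{2}}
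\quad\text{and}\quad
T(I+J)^{2-q}\Big(\frac{\log (IJ)}{n}\Big)^{\frac{2-q}{4}}. \tag{1.1}
$$

Their threshold depends on the unknown probabilities, and they prove no lower bound. Their hypothesis also excludes the logarithmic link, which is the one used in their applications.

Several neighbouring results are known. Rates over $\ell_q$ balls were found by Donoho and Johnstone [6] for Gaussian noise, and by Miller and Hohage [17] for deterministic noise of known Euclidean size. The exponents in our Theorem 3.1(i) are those of the deterministic problem. Nardi and Rinaldo [18] study the asymptotics of penalized log-linear models for one table. Density ratio methods [12] estimate a difference of log-linear parameters directly, assuming that the whole difference is sparse and that the ratio is regular. Here the differences of the main effects are unrestricted, and a fixed fraction of the cells may be empty. We know of no earlier minimax result for this problem.

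The contributions of this paper are the following.

- For links with bounded derivative, a data-driven threshold replaces (1.1) by bounds of order at most $Tn^{-(1-q)/2}$ and $Tn^{-(2-q)/2}$, provided that $T$ is not below the noise level.
- We find the sharp dependence on $T$. Adaptation to unknown $T$ costs a logarithmic factor, which we determine.
- For the logarithmic link, we find the minimax rates down to expected counts of one per cell, and we construct one estimator that attains them under both losses.

Section 2 defines the estimators, Section 3 states the results, and Section 4 compares the rates. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notations and Definitions

Let $I,J\ge2$ and $N=(I-1)(J-1)$. Table $t\,(=1,2)$ has multinomial counts $n_{ijt}$, total $n_t$ and positive cell probabilities $p_{ijt}$. The two tables are independent, and $\hat p_{ijt}=n_{ijt}/n_t$.

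The known scores $(\mu_{\cdot k})_{k=1}^{I-1}$ and $(\nu_{\cdot k'})_{k'=1}^{J-1}$ are orthonormal bases of the zero-sum vectors in $\mathbb R^I$ and $\mathbb R^J$. They are called *polynomial scores* if $\mu_{ik}$ is a polynomial of degree $k$ in $i$ and $\nu_{jk'}$ is a polynomial of degree $k'$ in $j$.

Throughout, $0\le q<1$, $r\in\{1,2\}$ and $0^0=0$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### 2.2. Differential association structure

For a link $\psi$ and an index $\alpha=(k,k')$, put

$$
d_\alpha=\sum_{i,j}\mu_{ik}\nu_{jk'}\{\psi(p_{ij1})-\psi(p_{ij2})\}.
$$

The naive estimator $\hat d$ is obtained by substituting $\hat p$ for $p$. The $L_r$ risk of an estimator $\tilde d$ is $E\|\tilde d-d\|_r^r$. We use the classes

$$
\mathcal U_q(T)=\Big\{(p_1,p_2):\sum_\alpha|d_\alpha|^q\le T\Big\},\qquad
\mathcal V_q(T,m)=\Big\{(p_1,p_2)\in\mathcal U_q(T):\min_{i,j,t}n_tp_{ijt}\ge m\Big\}.
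$$

The first is the class of [7].

### 2.3. Thresholding functions

Suppose that $|\psi'|\le M$ on $(0,1)$, extend $\psi$ continuously to $[0,1]$, and put

$$
\delta=M\big(n_1^{-1/2}+n_2^{-1/2}\big).
$$

Let $S_\lambda$ be any rule with $S_\lambda(z)=0$ for $|z|\le\lambda$ and $|S_\lambda(z)-z|\le\lambda$ for all $z$. Soft and hard thresholding are examples. We define $\hat d^{AT}=S_{\hat\lambda}(\hat d)$ coordinatewise, where $\hat\lambda\in(0,\delta]$ solves

$$
\sum_\alpha\min(\hat d_\alpha^2,\lambda^2)=16\,\delta^2\log(\delta/\lambda). \tag{2.1}
$$

The left side is continuous and nondecreasing in $\lambda$, and the right side decreases from $\infty$ to $0$, so there is exactly one root. This rule is Morozov's discrepancy principle (see [17]) with a tolerance that depends on $\lambda$.

### 2.4. Thresholding under the logarithmic link

Now let $\psi=\log$, and let $m\ge1$ be a known lower bound for the expected counts. The naive estimator is undefined when a cell is empty. Adding a constant to the counts leaves a bias in each cell, and these biases can accumulate. We use estimating functions that are exactly unbiased.

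**Thinning.** Draw independent $n_t'\sim\mathrm{Poisson}(n_t/2)$. If $n_t'>n_t$ for some $t$, let $\hat d^{OR}$ be the naive estimator computed from the counts $n_{ijt}+1$. Otherwise, keep a simple random sample of $n_t'$ units from table $t$, call the resulting counts $X_{ijt}$, and proceed as follows.

**Rectangles.** A rectangle $R$ consists of two rows $i<i'$ and two columns $j<j'$. Rectangles eliminate row and column effects, as in [4, 10]. For $v\in\mathbb R^N$, write

$$
v_R=\langle z_R,v\rangle,\qquad (z_R)_{kk'}=(\mu_{ik}-\mu_{i'k})(\nu_{jk'}-\nu_{j'k'}),\qquad
\mathbb A[f_R]=\frac1{IJ}\sum_R f_R .
$$

Then $d_R$ is the difference between the two log odds ratios on $R$. Since $\sum_{i<i'}(\mu_{ik}-\mu_{i'k})(\mu_{il}-\mu_{i'l})=I\,1\{k=l\}$, and likewise for $\nu$, we have

$$
\mathbb A[v_R^2]=\|v\|_2^2. \tag{2.2}
$$

A rectangle has eight cells in the two tables. Call $(i,j,1)$, $(i',j',1)$, $(i,j',2)$, $(i',j,2)$ *positive* and the other four *negative*. Let $\mathbf 1_+$ and $\mathbf 1_-$ be the indicator vectors of these two sets, and let $X_R$ be the vector of the eight counts. For $y\in(0,\infty)^8$, put

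$$
\Gamma(y)=\sum_{c\text{ positive}}\log y_c-\sum_{c\text{ negative}}\log y_c .
$$

Call $y$ *admissible* if all its entries exceed $m/8$.

**The loss.** Let $\rho(x)=x/(1-e^{-x})$, with $\rho(0)=1$. Then

$$
\rho(x)=e^x\rho(-x),\qquad \rho(x)-\rho(-x)=x,\qquad 0<\rho'<1. \tag{2.3}
$$

Define

$$
G_R(u)=\rho\big(u-\Gamma(X_R+\mathbf 1_+)\big)-\rho\big(\Gamma(X_R+\mathbf 1_-)-u\big),\qquad
\mathcal L(\theta)=\mathbb A\Big[\int_0^{\theta_R}G_R(u)\,du\Big],
$$

where a term of $G_R$ is replaced by zero if the argument of its $\Gamma$ is not admissible. Each $G_R$ is nondecreasing, so $\mathcal L$ is convex. The first identity in (2.3) is the balance condition of [21], and the construction is in the spirit of the local scoring rules of [5].

To see the connection with thresholding, ignore the shifts $\mathbf 1_\pm$ and the cutoff. Then $G_R(u)=u-\Gamma(X_R)$. By (2.2), minimizing $\mathcal L(\theta)+\lambda\|\theta\|_1$ then amounts to soft thresholding of the naive estimator.

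**A safeguard for small counts.** Put

$$
c_1=\inf_{x\ge-3}\rho'(x)>0,\qquad a=\frac{c_1(1-e^{-1/8})^8}{32},\qquad
\lambda_h=\Lambda\sqrt{\frac{\log(eN/h)}{m}}\quad(1\le h\le N),
$$

where $\Lambda\ge1$ is a sufficiently large absolute constant. With $|v|_{(1)}\ge\dots\ge|v|_{(N)}$ denoting the ordered absolute entries of $v$, let

$$
\|v\|_*=\sum_{h=1}^N\lambda_h|v|_{(h)},\qquad \Omega(v)=\tfrac18\|v\|_*+a\|v\|_2^2,\qquad \varphi(x)=(|x|-100)_+ .
$$

Let $\hat\gamma_R=\Gamma(\max(X_R,m/8))$, with the maximum taken entrywise. Set $\mathcal P\equiv0$ if all $X_{ijt}>m/8$. Otherwise set

$$
\mathcal P(\theta)=\sup_v\Big\{\mathbb A\big[(|\theta_R-\hat\gamma_R|-50)\,\varphi(v_R)\big]-\Omega(v)\Big\}.
$$

This finite convex function penalizes large errors on cells where $\mathcal L$ lacks curvature.

**The estimator.** For $h=1,\dots,N$, let

$$
\hat\theta_h\in\arg\min_\theta\{\mathcal L(\theta)+\mathcal P(\theta)+\lambda_h\|\theta\|_1\}, \tag{2.4}
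$$

$$
\mathcal B_h=\{\theta:\|\theta-\hat\theta_h\|_2^2+\lambda_h\|\theta-\hat\theta_h\|_1\le\Lambda h\lambda_h^2\}.
$$

Let $\hat h$ be the least index for which $\bigcap_{h\ge\hat h}\mathcal B_h$ is nonempty, and let $\hat d^{OR}$ be a point of this intersection. The selection rule is Lepskii's method [13]. Its use with the lasso, and the use of the sorted norm $\|\cdot\|_*$, follow [1].

## 3. Theoretical results

We give upper and lower bounds in each of two settings:

- A) The link satisfies $|\psi'|\le M$, as in [7].
- B) The link is $\psi=\log$, and $m\ge1$.

### 3.1. Upper bound for the risk of $\hat d^{AT}$

For $T\ge\delta^q$, define the effective number of differing components, and its logarithm, by

$$
s=(T/\delta^q)^{2/(2-q)},\qquad L=\log(es).
$$

**Theorem 3.1.** *In setting A, let $T\ge\delta^q$. For all $I,J,n_1,n_2$ and $r=1,2$:*

*i) the threshold $\delta/\sqrt s$ gives*

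$$
\sup_{\mu,\nu,\,\mathcal U_q(T)}E\|S_{\delta/\sqrt s}(\hat d)-d\|_r^r\le 18\,\delta^r s^{1-r/2};
$$

*ii) the estimator $\hat d^{AT}$, which uses neither $q$ nor $T$, satisfies*

$$
\sup_{\mu,\nu,\,\mathcal U_q(T)}E\|\hat d^{AT}-d\|_r^r\le C\,\delta^r s^{1-r/2}L^{\frac{r-q}{2-q}}\le 4C\,T\delta^{r-q}.
$$

Even the last bound removes all factors involving $I$ and $J$ from (1.1), and it doubles the exponent of $n$ under $L_2$ loss. In the remaining case $T<\delta^q$, every $|d_\alpha|$ is at most $\delta$, so the zero estimator has loss at most $T\delta^{r-q}$.

### 3.2. Lower bound and the cost of adaptation

**Theorem 3.2.** *In setting A, suppose also that $|\psi'|\ge M_0>0$ and $1\le s\le N$. There is $c>0$, depending only on $M_0/M$, such that every estimator $\tilde d$ has the following properties for $r=1,2$.*

*i) We have*

$$
\sup_{\mu,\nu,\,\mathcal U_q(T)}E\|\tilde d-d\|_r^r\ge c\,\delta^r s^{1-r/2}.
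$$

*ii) Suppose that $n_1,n_2\ge L$, and that $E\|\tilde d\|_1\le c\,\delta s^{1/4}$ for all scores and all pairs of tables with $d=0$. Then*

$$
\sup_{\mu,\nu,\,\mathcal U_q(T)}E\|\tilde d-d\|_r^r\ge c\,\delta^r s^{1-r/2}L^{\frac{r-q}{2-q}}.
$$

An estimator that attains the minimax $L_1$ rate for $T=\delta^q$ has $L_1$ risk $O(\delta)$ at $d=0$. It therefore meets the risk hypothesis of (ii) for large $s$. Hence the power of $L$ in Theorem 3.1(ii) cannot be lowered.

As in [7], these suprema include the scores. Theorem 3.2 makes no claim for a prescribed score system.

### 3.3. Upper and lower bounds for the logarithmic link

Consider the range

$$
\big(\log(eN)/m\big)^{q/2}\le T\le Nm^{-q/2}, \tag{3.1}
$$

which for $q=0$ allows any number of nonzero components from $1$ to $N$. Put

$$
\ell=\log\frac{eN}{Tm^{q/2}},\qquad \kappa=\max_{i,j,k,k'}|\mu_{ik}\nu_{jk'}|.
$$

**Theorem 3.3.** *In setting B, fix the scores and assume (3.1). Let $r=1,2$.*

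*i) The estimator $\hat d^{OR}$, which uses neither $q$ nor $T$, satisfies*

$$
\sup_{\mathcal V_q(T,m)}E\|\hat d^{OR}-d\|_r^r\le C\,T\,(\ell/m)^{\frac{r-q}{2}}.
$$

*ii) If $n_1,n_2\ge4mIJ$ and $\kappa^2\log(eN)\le100m$, then*

$$
\inf_{\tilde d}\sup_{\mathcal V_q(T,m)}E\|\tilde d-d\|_r^r\ge c\,T\,(\ell/m)^{\frac{r-q}{2}}.
$$

*The condition on $\kappa$ holds for polynomial scores for all $I,J$ and $m\ge1$. It holds for arbitrary scores if $m\ge\log(eN)/100$.*

The class is empty unless $n_t\ge mIJ$, so the sample size condition in (ii) costs only a factor of four. No upper bound on the cell probabilities or on their ratios is assumed. In contrast with setting A, adaptation to the sparsity costs only a constant.

## 4. Comparison of the rates

Table 1 specializes the results to $q=0$, so that at most $s=T$ components differ.

**Table 1.** Orders of the risks for $I=J$, $n_1=n_2=n$ and fixed $M$

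| Link | Result | $L_1$ loss | $L_2$ loss |
|---|---|---|---|
| Bounded derivative | Bound of [7] | $sI\sqrt{(\log I)/n}$ | $sI^2\sqrt{(\log I)/n}$ |
| Bounded derivative | Optimal adaptive rate | $\sqrt{s\log(es)/n}$ | $\log(es)/n$ |
| Bounded derivative | Minimax rate | $\sqrt{s/n}$ | $1/n$ |
| Logarithmic | Minimax and adaptive rate | $s\sqrt{\log(eN/s)/m}$ | $s\log(eN/s)/m$ |

These results concern rates. The constants have not been optimized, and we report no simulations.

We do not claim that $\mathcal P$ can be evaluated in polynomial time. If it is known that $\max_R|d_R|\le50$, then $\mathcal P$ may be replaced by the linear constraints $|\theta_R|\le50$. Then (2.4) is an explicit convex program with $O(I^2J^2)$ terms, and the proof of Theorem 3.3(i) covers this version too.

## References

[1] P.C. Bellec, G. Lecué and A.B. Tsybakov, *Slope meets Lasso: improved oracle bounds and optimality*, Ann. Statist., **46**, 3603-3642, 2018.

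[2] L.D. Brown and M.G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist., **24**, 2524-2535, 1996.

[3] T.T. Cai and A. Zhang, *Inference for high-dimensional differential correlation matrices*, J. Multivariate Anal., **143**, 107-126, 2016.

[4] K.B. Charbonneau, *Multiple fixed effects in binary response panel data models*, Econom. J., **20**, S1-S13, 2017.

[5] A.P. Dawid, S. Lauritzen and M. Parry, *Proper local scoring rules on discrete sample spaces*, Ann. Statist., **40**, 593-608, 2012.

[6] D.L. Donoho and I.M. Johnstone, *Minimax risk over $\ell_p$-balls for $\ell_q$-error*, Probab. Theory Related Fields, **99**, 277-303, 1994.

[7] S.K. Ghoreishi and J. Wu, *Adaptive thresholding estimator for differential association structures in two independent contingency tables*, Hacet. J. Math. Stat., **49**, 2020.

[8] L.A. Goodman, *Simple models for the analysis of association in cross-classifications having ordered categories*, J. Amer. Statist. Assoc., **74**, 537-552, 1979.

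[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., **58**, 13-30, 1963.

[10] K. Jochmans, *Two-way models for gravity*, Rev. Econ. Stat., **99**, 478-485, 2017.

[11] M. Kateri, R. Ahmad and T. Papaioannou, *New features in the class of association models*, Appl. Stochastic Models Data Anal., **14**, 125-136, 1998.

[12] B. Kim, S. Liu and M. Kolar, *Two-sample inference for high-dimensional Markov networks*, J. R. Stat. Soc. Ser. B, **83**, 939-962, 2021.

[13] O.V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., **35**, 454-466, 1990.

[14] T. Liang, A. Rakhlin and K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, Proc. Conference on Learning Theory, 2015.

[15] A. Meckler, *Majorana formula*, Phys. Rev., **111**, 1447-1449, 1958.

[16] R. Meir and T. Zhang, *Generalization error bounds for Bayesian mixture algorithms*, J. Mach. Learn. Res., **4**, 839-860, 2003.

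[17] P. Miller and T. Hohage, *Maximal spaces for approximation rates in $\ell^1$-regularization*, Numer. Math., **149**, 341-374, 2021.

[18] Y. Nardi and A. Rinaldo, *The log-linear group-lasso estimator and its asymptotic properties*, Bernoulli, **18**, 945-974, 2012.

[19] D.J. Siminovitch, *Very special special functions: Chebyshev polynomials of a discrete variable and their physical applications*, arXiv:2208.12536, 2022.

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[21] G. Zanella, *Informed proposals for local MCMC in discrete spaces*, J. Amer. Statist. Assoc., **115**, 852-865, 2020.

## Appendix

We begin with three propositions needed for the logarithmic link.

In the first two, the counts $X_c$, $c=(i,j,t)$, are independent Poisson variables with means $\eta_c=n_tp_{ijt}/2\ge m/2$. Thus $\Gamma(\eta_R)=d_R$. Chernoff's bound and the inequality $y\log(y/\eta)-y+\eta\ge(\sqrt y-\sqrt\eta)^2$ give, for either sign,

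$$
P\{\pm(\sqrt{X_c}-\sqrt{\eta_c})\ge u\}\le e^{-u^2},\qquad u\ge0 .
$$

Hence $H_R=\sum_{c\in R}|\sqrt{X_c}-\sqrt{\eta_c}|$ has sub-Gaussian tails with absolute constants. Also $EH_R\le8$, because $E(\sqrt{X_c}-\sqrt{\eta_c})^2\le \mathrm{Var}(X_c)/\eta_c=1$.

Let $\omega_R$ be the indicator that $X_R$ is admissible. Since $X_c\le m/8$ implies $\sqrt{\eta_c}-\sqrt{X_c}\ge\sqrt{m/8}$, we have

$$
1-\omega_R\le\sqrt{8/m}\,H_R,\qquad E\omega_R\ge(1-e^{-1/8})^8. \tag{A.1}
$$

If all $y_c\ge m/8$, the mean value theorem gives

$$
|\Gamma(y)-d_R|\le\sqrt{32/m}\,\sum_{c\in R}|\sqrt{y_c}-\sqrt{\eta_c}|. \tag{A.2}
$$

**Proposition A.1.** *For every rectangle $R$ and every real $u$,*

$$
EG_R(d_R)=0,\qquad |G_R(d_R)|\le100(1+H_R)/\sqrt m,\qquad G_R'(u)\ge c_1\omega_R .
$$

**Proof.** For a vector $y$ of positive integers,

$$
P(X_R+\mathbf 1_+=y)=P(X_R=y)\prod_{c\text{ positive}}\frac{y_c}{\eta_c},
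$$

and similarly for $\mathbf 1_-$. Therefore $P(X_R+\mathbf 1_-=y)=e^{d_R-\Gamma(y)}P(X_R+\mathbf 1_+=y)$. By (2.3),

$$
P(X_R+\mathbf 1_+=y)\,\rho(d_R-\Gamma(y))=P(X_R+\mathbf 1_-=y)\,\rho(\Gamma(y)-d_R).
$$

Summing over admissible $y$ proves the first claim.

Each of the two $\rho$-terms in $G_R(d_R)$ differs from $1$ by at most $\sqrt{32/m}\,(H_R+8)$. For a retained term, this follows from (A.2), $\rho(0)=1$ and $|\rho'|\le1$. If a term is replaced by zero, then $\omega_R=0$ and (A.1) applies. This proves the second claim.

If $\omega_R=1$, both terms are retained. The arguments of $\rho$ then sum to $-\sum_{c\in R}\log(1+1/X_c)\ge-8\log2>-6$, so one of them is at least $-3$. This proves the third claim. $\square$

The next proof combines Hoeffding's averaging device [9] with an offset Rademacher argument [14, 16].

**Proposition A.2.** *Let $f$ be $100$-Lipschitz with $f(0)=0$. Let $\zeta_R$ be a function of $X_R$ with $E\zeta_R=0$ and $|\zeta_R|\le100(1+H_R)/\sqrt m$. If $\Lambda$ exceeds an absolute constant, then the nonnegative variable*

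$$
Z(\zeta,f)=\sup_v\{\mathbb A[\zeta_Rf(v_R)]-\Omega(v)\}
$$

*satisfies $EZ(\zeta,f)\le C/m$.*

**Proof.** Classify the rectangles by the pair $(i+i'\bmod I,\ j+j'\bmod J)$. This gives $IJ$ families, some possibly empty. Rectangles in one family $\mathcal F$ share no cell, so their $\zeta_R$ are independent.

The vector $z_R$ lists the coordinates of the table $(e_i-e_{i'})(e_j-e_{j'})^\top$, which lies in the span of the products of scores. Hence the $z_R$, $R\in\mathcal F$, are orthogonal with norm $2$.

Since $\mathbb A$ is the average of the sums over the families, it suffices to bound $E\sup_v\{\sum_{\mathcal F}\zeta_Rf(v_R)-\Omega(v)\}$ for each family. By symmetrization with independent random signs $\varepsilon_R$, this is at most

$$
E\sup_v\Big\{2\sum_{\mathcal F}\varepsilon_R\zeta_Rf(v_R)-\Omega(v)\Big\}\le E\sup_v\{\langle Y,v\rangle-\Omega(v)\},\qquad Y=200\sum_{\mathcal F}\varepsilon_R\zeta_Rz_R .
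$$

The last inequality is the contraction principle with an offset [16]. It follows by treating one sign at a time, because

$$
E_\varepsilon\sup_v\{b(v)+\varepsilon g(v)\}=\tfrac12\sup_{v,v'}\{b(v)+b(v')+|g(v)-g(v')|\}.
$$

By the rearrangement inequality,

$$
\sup_v\{\langle Y,v\rangle-\Omega(v)\}\le\frac1{4a}\sum_{h=1}^N\big(|Y|_{(h)}-\lambda_h/8\big)_+^2. \tag{A.3}
$$

The variables $\varepsilon_R\zeta_R$ are independent, symmetric and sub-Gaussian with scale $C/\sqrt m$. So $Ee^{\langle Y,w\rangle}\le e^{C_2\|w\|_2^2/m}$ for all $w$, with $C_2$ absolute.

If $|Y|_{(h)}>y$, then $\langle Y,w\rangle>hy$ for some $w\in\{0,\pm1\}^N$ with $h$ nonzero entries. There are at most $(2eN/h)^h$ such vectors. For $u\ge0$ and $\Lambda^2\ge768C_2$, Chernoff's bound gives

$$
P\{|Y|_{(h)}>\lambda_h/8+u\}\le\Big(\frac{2eN}h\Big)^h\exp\Big\{-\frac{hm(\lambda_h^2/64+u^2)}{4C_2}\Big\}\le e^{-h-mu^2/(4C_2)}.
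$$

The $h$th summand in (A.3) thus has mean at most $4C_2e^{-h}/m$. Summing over $h$ finishes the proof. $\square$

**Proposition A.3.** *Polynomial scores satisfy $\mu_{ik}^2\le7I^{-1/4}$. Consequently $\kappa^2\log(eN)\le100$.*

**Proof.** Put $\mu_{i0}=I^{-1/2}$ and $F(x)=\sum_{k=0}^{I-1}\mu_{ik}^2P_k(x)$, where the $P_k$ are the Legendre polynomials. We use two classical results.

Meckler's formula [15] (see also [19]) states that $F(\cos\vartheta)$ is the square of the $i$th diagonal entry of Wigner's rotation matrix of spin $(I-1)/2$ and angle $\vartheta$. That matrix is orthogonal, so $0\le F\le1$ on $[-1,1]$. Bernstein's inequality [20, Theorem 7.3.3] gives $|P_k(x)|\le k^{-1/2}(1-|x|)^{-1/4}$ for $k\ge1$.

Since $\int_{-1}^1F=2/I$, splitting the integral at $1-|x|=1/I$ gives

$$
\mu_{ik}^2=\frac{2k+1}2\int_{-1}^1FP_k\le\frac32\sqrt k\,\Big(\frac2I\,I^{1/4}+2\int_0^{1/I}u^{-1/4}du\Big)=7\sqrt k\,I^{-3/4}\le7I^{-1/4}.
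$$

The same bound holds for $\nu$. Hence $\kappa^2\log(eN)\le49\sup_{x\ge1}x^{-1/4}\log(ex)=196e^{-3/4}<100$. $\square$

**Proof of Theorem 3.1.** Put $\xi=\hat d-d$ and $W=M(\|\hat p_1-p_1\|_2+\|\hat p_2-p_2\|_2)$. Bessel's inequality gives $\|\xi\|_2\le W$. Since $E\|\hat p_t-p_t\|_2^2\le1/n_t$, we have $EW^2\le\delta^2$. Changing one unit of sample $t$ changes $W$ by at most $\sqrt2M/n_t$, so the bounded differences inequality gives

$$
P\{W\ge\delta(1+u)\}\le e^{-u^2},\qquad u\ge0. \tag{A.4}
$$

Consider the error $|S_\lambda(\hat d_\alpha)-d_\alpha|$. If $|\xi_\alpha|>\lambda/2$, it is at most $3|\xi_\alpha|$. If $|\xi_\alpha|\le\lambda/2$, it is at most $3\lambda/2$, and it equals $|d_\alpha|$ when $|d_\alpha|\le\lambda/2$. Therefore, for all $\lambda>0$ simultaneously,

$$
\|S_\lambda(\hat d)-d\|_r^r\le3^r\Big\{\sum_\alpha\min(|d_\alpha|,\lambda)^r+(2/\lambda)^{2-r}W^2\Big\}. \tag{A.5}
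$$

The sum is at most $T\lambda^{r-q}$, and $T=\delta^qs^{1-q/2}$. Taking $\lambda=\delta/\sqrt s$ proves (i).

For (ii), write

$$
D(\lambda,y)=\Big\{\sum_\alpha\min(y_\alpha^2,\lambda^2)\Big\}^{1/2},\qquad \beta(\lambda)=4\delta\sqrt{\log(\delta/\lambda)} .
$$

Equation (2.1) reads $D(\hat\lambda,\hat d)=\beta(\hat\lambda)$. Moreover $|D(\lambda,\hat d)-D(\lambda,d)|\le W$.

Set $\tau=\frac12\delta s^{-1/2}L^{1/(2-q)}$. Since $\log L\le L/e$,

$$
\frac L8\le\log\frac\delta\tau=\log2+\frac{L-1}2-\frac{\log L}{2-q}\le L .
$$

It follows that

$$
D(\tau,d)^2\le T\tau^{2-q}\le\delta^2L/2\le\beta(\tau)^2/4 .
$$

Let $\tau'=\min\{\tau,\delta e^{-W^2/(4\delta^2)}\}$, so that $\beta(\tau')=\max\{\beta(\tau),2W\}$. Then $D(\tau',\hat d)\le\beta(\tau)/2+W\le\beta(\tau')$. Thus

$$
\hat\lambda\ge\tau',\qquad D(\hat\lambda,d)\le\beta(\tau')+W\le4\delta\sqrt L+3W .
$$

For $r=2$, (A.5) now gives risk at most $C\delta^2L$.

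For $r=1$, split the sum in (A.5) according to whether $\min(|d_\alpha|,\hat\lambda)\le\tau$. The expression in braces is at most

$$
T\tau^{1-q}+\frac{D(\hat\lambda,d)^2}\tau+\frac{2W^2}\tau+\frac{2W^2}\delta e^{W^2/(4\delta^2)} .
$$

By (A.4), the last term has mean at most $C\delta$. The total mean is therefore at most $C\delta^2L/\tau=2C\delta\sqrt s\,L^{(1-q)/(2-q)}$.

Finally, the ratio of $\delta^rs^{1-r/2}L^{(r-q)/(2-q)}$ to $T\delta^{r-q}$ is $(L^{1/(2-q)}/\sqrt s)^{r-q}$. This is at most $4$, because $L\le2\sqrt s$. $\square$

**Proof of Theorem 3.2.** We use a two-point argument of the type in [2]. By symmetry, assume $n=n_1\le n_2$. Let $1\le s'\le N$ and $0<u\le n$ be chosen later.

Put $b_1=\min(\lfloor s'\rfloor,I-1)$, $b_2=\lfloor s'/b_1\rfloor$ and $b=b_1b_2$. Then $b_2\le J-1$ and $s'/2\le b\le s'$. By rotating the bases, choose scores with

$$
\frac{e_1-e_2}{\sqrt2}=b_1^{-1/2}\sum_{k\le b_1}\mu_{\cdot k}\ \text{ in }\mathbb R^I,\qquad
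\frac{e_1-e_2}{\sqrt2}=b_2^{-1/2}\sum_{k'\le b_2}\nu_{\cdot k'}\ \text{ in }\mathbb R^J .
$$

Let $\chi=(e_1-e_2)(e_1-e_2)^\top$, $w_{ij}=\frac18 1\{i,j\le2\}+\frac1{2IJ}$ and $\epsilon=\frac1{16}\sqrt{u/n}$. Consider the two laws

$$
P_0:\ p_1=p_2=w-\epsilon\chi,\qquad P_1:\ p_1=w+\epsilon\chi,\quad p_2=w-\epsilon\chi .
$$

Under $P_0$ we have $d=0$. Under $P_1$ we have $\psi(p_1)-\psi(p_2)=\{\psi(w_{11}+\epsilon)-\psi(w_{11}-\epsilon)\}\chi$. The corresponding vector $d^*$ has exactly $b$ nonzero entries, all equal, and

$$
\frac{M_0}{8M}\,\delta\sqrt u\le\|d^*\|_2\le\delta\sqrt u,\qquad \sum_\alpha|d^*_\alpha|^q\le\delta^qu^{q/2}(s')^{1-q/2}. \tag{A.6}
$$

Also $E_0(dP_1/dP_0)^2\le(1+256\epsilon^2)^n\le e^u$.

Let $\mathcal E$ be the event that $\sum_{\alpha:d^*_\alpha\ne0}|\tilde d_\alpha|\ge\|d^*\|_1/2$. For both values of $r$, we have $\|\tilde d\|_r\ge\|d^*\|_r/2$ on $\mathcal E$, and $\|\tilde d-d^*\|_r\ge\|d^*\|_r/2$ off $\mathcal E$. The Cauchy-Schwarz inequality gives $P_1(\mathcal E)^2\le e^uP_0(\mathcal E)$. Hence

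$$
P_0(\mathcal E)\ge e^{-u}/4\qquad\text{or}\qquad P_1(\mathcal E^c)\ge1/2. \tag{A.7}
$$

For (i), take $u=1$ and $s'=s$. By (A.6), both pairs lie in $\mathcal U_q(T)$ and $\|d^*\|_r^r\ge c\delta^rs^{1-r/2}$. Either alternative in (A.7) gives the claim.

For (ii), take $u=L/4$ and $s'=sL^{-q/(2-q)}\ge s/L\ge1$. Again both pairs lie in $\mathcal U_q(T)$, and now $\|d^*\|_r^r\ge c\delta^rs^{1-r/2}L^{(r-q)/(2-q)}$. The first alternative in (A.7) would give $E_0\|\tilde d\|_1\ge c'\delta s^{1/4}$, where $c'$ depends only on $M_0/M$. This is excluded when the constant in the hypothesis is smaller than $c'$. The second alternative gives the claim. $\square$

**Proof of Theorem 3.3.** Put $x=T(m/\ell)^{q/2}$. By (3.1),

$$
1\le\ell\le\log(eN),\qquad 1\le x\le N,\qquad \ell\le\log(eN/x)\le2\ell .
$$

The asserted rate equals $x(\ell/m)^{r/2}$, which is at least $m^{-r/2}$.

*Part (i), Step 1: reduction to Poisson counts.* Thinning fails with probability at most $\sum_te^{-n_t/6}\le2e^{-IJ/6}$, independently of the data.

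For $y=(n_{ijt}+1)/(n_tp_{ijt})$ we have $Ey\le1+1/m$ and $Ey^{-1}\le1$. Hence $E\log^2y\le E(y+y^{-1}-2)\le1/m$. By Bessel's inequality and the Cauchy-Schwarz inequality, the estimator used upon failure has $L_r$ risk at most $4IJm^{-r/2}$. Failure therefore contributes at most $Cm^{-r/2}$ to the risk.

Extend each sample to an infinite independent sequence. The counts of the first $n_t'$ units are independent Poisson variables with means $\eta_c$, and they may serve as the thinned counts when thinning succeeds. Since the loss is nonnegative, it remains to bound the risk for these Poisson counts.

*Step 2: quadratic growth of the criterion.* Let $Z_1,Z_2,Z_3$ be the variables $Z(\zeta,f)$ for the three choices

$$
\begin{aligned}
\zeta^{(1)}_R&=-G_R(d_R), & f_1(u)&=u,\\
\zeta^{(2)}_R&=E\omega_R-\omega_R, & f_2(u)&=\tfrac{c_1}2\min(u^2,100^2),\\
\zeta^{(3)}_R&=|\hat\gamma_R-d_R|-E|\hat\gamma_R-d_R|, & f_3(u)&=\varphi(u).
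\end{aligned}
$$

By (A.2), $|\hat\gamma_R-d_R|\le\sqrt{32/m}\,H_R$, so its mean is below $50$. Together with (A.1) and Proposition A.1, this shows that Proposition A.2 applies to all three choices. Thus $Z=Z_1+Z_2+2Z_3$ satisfies $EZ\le C/m$.

We claim that, for all $v$,

$$
(\mathcal L+\mathcal P)(d+v)-(\mathcal L+\mathcal P)(d)\ge8a\|v\|_2^2-4\Omega(v)-Z=4a\|v\|_2^2-\tfrac12\|v\|_*-Z. \tag{A.8}
$$

Proposition A.1 gives

$$
\mathcal L(d+v)-\mathcal L(d)\ge\tfrac{c_1}2\mathbb A[\omega_Rv_R^2]-\Omega(v)-Z_1 .
$$

If all counts exceed $m/8$, then every $\omega_R=1$ and $\mathcal P=0$, so (A.8) follows from (2.2). In general, (A.1) and the definition of $Z_2$ give

$$
\mathcal L(d+v)-\mathcal L(d)\ge16a\,\mathbb A[\min(v_R^2,100^2)]-2\Omega(v)-Z_1-Z_2. \tag{A.9}
$$

Suppose that some count is at most $m/8$. Since $|\hat\gamma_R-d_R|\le50+\zeta_R^{(3)}$, we have $\mathcal P(d)\le Z_3$. Using $v$ itself in the supremum that defines $\mathcal P(d+v)$, we also have

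$$
\mathcal P(d+v)\ge\mathbb A\big[(|v_R|-100-\zeta_R^{(3)})\varphi(v_R)\big]-\Omega(v)\ge\mathbb A[\varphi(v_R)^2]-2\Omega(v)-Z_3 .
$$

Add these bounds to (A.9). The inequality $u^2\le2\min(u^2,100^2)+2\varphi(u)^2$, with $16a\le1$ and (2.2), then proves (A.8). In particular, the criterion in (2.4) is coercive and has a minimizer.

For the constrained version in Section 4, every feasible $d+v$ has $|v_R|\le100$. In that case (A.9) alone gives (A.8) with $\mathcal P=0$.

*Step 3: the error of $\hat\theta_h$.* Put $v=\hat\theta_h-d$ and $\lambda=\lambda_h$. By (A.8) and minimality,

$$
4a\|v\|_2^2-\tfrac12\|v\|_*-Z\le\lambda(\|d\|_1-\|d+v\|_1)\le2\lambda\sum_\alpha\min(|d_\alpha|,|v_\alpha|)-\lambda\|v\|_1 .
$$

Since $\sum_{j\le h}(\lambda_j-\lambda_h)^2\le(\Lambda^2/m)\sum_{j\le h}\log(h/j)\le h\lambda^2$, we have

$$
\tfrac12\|v\|_*\le\tfrac12\lambda\|v\|_1+\tfrac12\sqrt h\,\lambda\|v\|_2\le\tfrac12\lambda\|v\|_1+a\|v\|_2^2+\frac{h\lambda^2}{16a}.
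$$

Treating the cases $|d_\alpha|\le\lambda$ and $|d_\alpha|>\lambda$ separately gives

$$
2\lambda\min(|d_\alpha|,|v_\alpha|)\le2av_\alpha^2+C\lambda^{2-q}|d_\alpha|^q .
$$

Consequently, for all $h$ simultaneously,

$$
\|\hat\theta_h-d\|_2^2+\lambda_h\|\hat\theta_h-d\|_1\le C_3\big(Z+T\lambda_h^{2-q}+h\lambda_h^2\big), \tag{A.10}
$$

where $C_3$ does not depend on $\Lambda$. We take $\Lambda\ge3C_3$.

*Step 4: the choice of $h$.* The functions $h\lambda_h^2$ and $h\lambda_h^q$ increase on $[1,N]$, and $x\lambda_x^q\ge T$. So $T\lambda_h^{2-q}\le h\lambda_h^2$ for all $h\ge h_0=\lceil x\rceil$.

Let $h_1$ be the least integer $h\in[h_0,N]$ with $h\lambda_h^2\ge Z$, and let $h_1=N$ if there is none. In the first case, (A.10) shows that $d\in\mathcal B_h$ for all $h\ge h_1$. In both cases, therefore, $\hat h\le h_1$ and $\hat d^{OR}\in\mathcal B_{h_1}$. By (A.10) and the triangle inequality,

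$$
\|\hat d^{OR}-d\|_2^2+\lambda_{h_1}\|\hat d^{OR}-d\|_1\le C(h_1\lambda_{h_1}^2+Z).
$$

If $h_1>h_0$, then $h_1\lambda_{h_1}^2\le2(h_1-1)\lambda_{h_1-1}^2<2Z$. Since $\lambda_h\ge m^{-1/2}$, we obtain in every case

$$
\|\hat d^{OR}-d\|_r^r\le C\big(h_0\lambda_{h_0}^r+m^{1-r/2}Z\big).
$$

The mean of the right side is at most $Cx(\ell/m)^{r/2}$. This proves (i).

*Part (ii), Step 1: a prior.* Put $h=\lfloor x\rfloor$, $K=\lfloor N/h\rfloor$ and $\tau^2=2^{-16}\ell/m$. Since $2K\ge\max(2,N/h)$, we have $\ell\le3\log(2K)\le3K$.

Choose $h$ disjoint groups of $K$ indices. Independently in each group, pick an index and a sign uniformly at random, and give that coordinate of $\theta$ the value $\pm\tau$. All other coordinates are zero. Call this law $\Pi$. Every such $\theta$ satisfies $\sum|\theta_\alpha|^q=h\tau^q\le T$. Define

$$
g_{ij}=\sum_{k,k'}\theta_{kk'}(\mu_{ik}-\mu_{1k})\nu_{jk'},\qquad Q=\sum_{i\ge2}\sum_j(e^{|g_{ij}|}-1)^2 .
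$$

The coefficients of $\theta$ in $g_{ij}$ are bounded by $2\kappa$, and their squares sum to at most $2$. The hypothesis on $\kappa$ gives $4\tau\kappa\le1$. By independence, symmetry, and the bound $\cosh y\le1+y^2$ for $|y|\le1$,

$$
E_\Pi\cosh(2g_{ij})\le e^{8\tau^2/K}\le1+16\tau^2/K .
$$

Since $(e^{|y|}-1)^2\le2(\cosh2y-1)$ and $(I-1)J\le2N$, it follows that $E_\Pi Q\le128h\tau^2$. The set $\Theta=\{Q\le2^{10}h\tau^2\}$ thus has $\Pi(\Theta)\ge7/8$. On $\Theta$,

$$
mQ\le\tfrac3{64}h\log(2K)\le N. \tag{A.11}
$$

*Step 2: the tables.* For $\theta\in\Theta\cup\{0\}$ and $i\ge2$, set

$$
p_{ij1}=\frac m{n_1}e^{(g_{ij})_+},\qquad p_{ij2}=\frac m{n_2}e^{(-g_{ij})_+}.
$$

By (A.11), these cells have total mass at most $(m/n_t)(IJ+\sqrt{IJQ})\le1/2$ in table $t$. Divide the remaining mass equally among the cells of the first row. Every expected count is then at least $m$.

The array $\log(p_{ij1}/p_{ij2})$ differs from $\sum\theta_{kk'}\mu_{ik}\nu_{jk'}$ by a function of $i$ plus a function of $j$. Hence $d=\theta$, and the pair lies in $\mathcal V_q(T,m)$.

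Let $P_\theta$ be the law of the data, and let $p^0$ denote the tables for $\theta=0$. Then

$$
\mathrm{KL}(P_\theta\|P_0)\le\sum_tn_t\sum_{i,j}\frac{(p_{ijt}-p^0_{ijt})^2}{p^0_{ijt}} .
$$

The rows $i\ge2$ contribute exactly $mQ$. By the Cauchy-Schwarz inequality, the two first rows contribute at most $2m^2IJQ/\min(n_1,n_2)\le mQ/2$. So (A.11) gives $\mathrm{KL}(P_\theta\|P_0)\le0.1\,h\log(2K)$ on $\Theta$.

*Step 3: a Fano-type argument.* Under $\mathbb P$, draw $\theta$ from $\Pi(\cdot\mid\Theta)$ and the data from $P_\theta$. Under $\mathbb P^0$, draw $\theta$ from $\Pi$ and, independently, the data from $P_0$. Then

$$
\mathrm{KL}(\mathbb P\|\mathbb P^0)\le\log(8/7)+0.1\,h\log(2K)\le0.3\,h\log(2K).
$$

Given an estimator $\tilde d$, let $V$ be the number of groups on which $\max_\alpha|\tilde d_\alpha-\theta_\alpha|<\tau/2$. For fixed $\tilde d$, at most one of the $2K$ choices in a group has this property. Therefore

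$$
\mathbb E^0(2K)^V\le\Big(2-\frac1{2K}\Big)^h\le(2K)^{0.6h}.
$$

Apply the entropy inequality $\mathbb EU\le\mathrm{KL}(\mathbb P\|\mathbb P^0)+\log\mathbb E^0e^U$ with $U=V\log(2K)$. It gives $\mathbb EV\le0.9h$. Hence

$$
\sup_{\mathcal V_q(T,m)}E\|\tilde d-d\|_r^r\ge(h-\mathbb EV)(\tau/2)^r\ge c\,x(\ell/m)^{r/2}.
$$

This proves (ii). The final assertions of the theorem follow from Proposition A.3 and from $\kappa\le1$. $\square$
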